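\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{If a Placebo Sample Can Detect Cluster-Level Bias,\\ a Larger One Can Remove It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A placebo sample consists of subjects whom the exposure cannot affect. It is often used to test for unmeasured confounding, while correcting an estimate with it has called for a further assumption such as equi-confounding. We show that the validity of the test can take the place of that assumption, provided that the confounder is shared by a cluster of conditionally independent subjects, the primary outcome is bounded, and positivity holds for the confounder. If $m$ placebo subjects per cluster reveal bias under every pattern of selection, then $2m$ identify the effect on the treated, and $2m-1$ need not. Under a bound on overlap, if a test with $n$ clusters always detects a bias of size $\varepsilon\ge n^{-1/2}$, then the effect can be estimated to within a multiple of $\varepsilon$. Order $n^2$ clusters suffice for categorical placebo outcomes and for tests of Kolmogorov--Smirnov type, and the exponent $2$ is optimal. Order $n^5\log n$ suffice for any test and any placebo outcome. With two primary subjects per cluster and a known overlap bound, we also obtain finite-sample confidence intervals of the same accuracy, which keep their coverage when the placebo test is invalid.
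\end{abstract}

\section{Introduction}

An observational comparison of exposed and unexposed subjects can be distorted by causes that were never recorded. One safeguard is to repeat the comparison where the true effect is known to be zero \citep{rosenbaum89,eggers}. A \emph{placebo sample} does this with a subpopulation that the exposure cannot reach. For instance, \citet{dow} study state wage and tax policies, and repeat their analysis among college graduates, whom those policies barely touch. The reasoning is that any confounding that mattered for the primary sample would also have shown up in the placebo sample.

What should be done when it does show up? Three approaches are available. The first assumes that the bias is equal in the two samples and subtracts it. \citet{ye} give the formal theory for placebo samples, and \citet{sofer} give its counterpart for negative control outcomes. This \emph{equi-confounding} assumption depends on the outcome scale and asks much more than the reasoning behind the test. The second approach, proximal inference, uses two proxies of the confounder. It relies on completeness \citep{miao,cui} or on bridge functions for both the outcome and the exposure \citep{kallus}, and its rates involve further conditions on an inverse problem \citep{bennett}. In a related vein, \citet{jung} uses balance on held-out proxies to choose an adjustment. The third approach uses repeated measurements that share the confounder. It assumes a model for sorting into groups or a sufficient statistic \citep{altonji,arkhangelsky}, or lets the number of measurements diverge \citep{deaner,beyhum}.

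This article asks whether the reasoning behind the placebo test is already enough to correct the estimate. Two examples in \citet{ye} suggest how it might be. In one the exposure is a state law, and in the other the confounder is a surgeon's experience. In both, several placebo subjects share a confounder with a primary subject. For such clustered data, under positivity, we prove that detection implies removal, and we measure the cost.

The cost in subjects is a factor of exactly two (Theorem \ref{thm:id}). The cost in clusters is a square, for standard tests and for all tests on categorical outcomes, and it is polynomial in general (Theorems \ref{thm:ipm}--\ref{thm:lower}). For standard tests we obtain the minimax rate for every modulus of detectability, with one estimator that does not need to know the modulus. The cluster size is fixed throughout. We assume no completeness, and place no condition on the dimension of the confounder or the smoothness of selection. To our knowledge, no earlier result converts an arbitrary valid test for hidden bias into an estimator that removes it.

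Several tools are borrowed. Using a replicate to correct least squares is standard for measurement error \citep{hausman}, and \citet{loh} analyze corrected least squares with an $\ell_1$ penalty. The use of a modulus of continuity follows \citet{donoho}. The Cauchy--Schwarz bound behind our interval is the one used for omitted variables by \citet{chernozhukov}; here its outcome factor is estimated from the data. For arbitrary tests we combine the hybrid argument of \citet{goldwasser} with the approachability argument of \citet{blackwell}, in the spirit of \citet{trevisan}.

\section{Methods}

\subsection{Nonparametric identification}

A cluster has a binary exposure $A$ and an unmeasured confounder $U$. It contains $J\ge1$ primary subjects and $M$ placebo subjects. Primary subject $j$ has potential outcomes $Y_j^{(0)},Y_j^{(1)}\in[0,1]$ and observed outcome $Y_j=Y_j^{(A)}$. Placebo subject $j$ has observed outcome $W_j$. Both $U$ and $W_j$ take values in arbitrary standard Borel spaces, so measured cluster covariates can be included in $U$ and appended to each $W_j$. The target is the effect on the treated in the primary sample,
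\[
\theta_0=E\{Y_1^{(1)}-Y_1^{(0)}\mid A=1\}.
\]

\begin{assumption}[Placebo sample]\label{as:placebo}
$W_j^{(1)}=W_j^{(0)}=W_j$ for every $j$.
\end{assumption}

\begin{assumption}[Shared confounder]\label{as:shared}
Given $U$, the variables $A,Y_1^{(0)},\dots,Y_J^{(0)},W_1,\dots,W_M$ are independent. The $Y_j^{(0)}$ have a common conditional law, with mean $\mu(U)$, and the $W_j$ have a common conditional law.
\end{assumption}

Let $G_a$ be the law of $U$ given $A=a$, and write $Gg=\int g\,dG$.

\begin{assumption}[Positivity]\label{as:pos}
(a) $G_1$ has a density $\rho$ with respect to $G_0$. (b) $G_0\rho^2\le\Lambda^2$ for some $\Lambda\ge1$.
\end{assumption}

Assumption \ref{as:shared} holds when whole clusters are exposed and subjects are sampled independently within them, with $U$ describing the cluster's population. Assumption \ref{as:pos} is substantive, because it concerns an unmeasured variable.

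We call the two conditional laws in Assumption \ref{as:shared} the \emph{response laws}, and the pair $(G_0,G_1)$ the \emph{selection pattern}. The unadjusted contrast in the primary sample has bias $G_1\mu-G_0\mu$. An investigator who trusts a placebo test without knowing how selection works relies on the following property.

\begin{definition}[Soundness]
The response laws are \emph{$m$-sound} if any two laws $H_0,H_1$ of $U$ that induce the same law of $(W_1,\dots,W_m)$ satisfy $H_0\mu=H_1\mu$.
\end{definition}

Soundness says that there is no bias when the placebo sample shows no association. It does not specify the sign or size of the bias when there is an association.

The idea of our method is to split the placebo subjects into two blocks, $Z=(W_1,\dots,W_m)$ and $Z'=(W_{m+1},\dots,W_{2m})$. Put $Y=Y_1$. Put $Y'=Y_2$ if $J\ge2$, and $Y'=Y_1$ otherwise. For bounded $h$ let $Th(u)=E\{h(Z)\mid U=u\}$, and let $\|\cdot\|$ be the norm of $L_2(G_0)$. Conditioning on $U$ gives
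\begin{equation}\label{eq:loss}
L(h):=E\big[\{Y-h(Z)\}\{Y'-h(Z')\}\mid A=0\big]=\|\mu-Th\|^2+v,
\end{equation}
where $v=0$ if $J\ge2$, and $v=E\{\operatorname{var}(Y_1^{(0)}\mid U)\mid A=0\}$ if $J=1$. Thus an observable criterion measures a distance between functions of the unmeasured confounder. Soundness turns out to guarantee that this distance can be made arbitrarily small.

\begin{theorem}\label{thm:id}
Consider models satisfying Assumptions \ref{as:placebo}, \ref{as:shared} and \ref{as:pos}(a).

(a) If the unknown response laws are $m$-sound and $M\ge2m$, then $\theta_0$ is identified. There are bounded functions $h_k$ with $L(h_k)\to\inf_hL(h)$ and $\sup_kE\{h_k(Z)h_k(Z')\mid A=1\}<\infty$, and every such sequence satisfies
\[
\theta_0=\lim_{k\to\infty}E\{Y-h_k(Z)\mid A=1\}.
\]

(b) If the response laws are not $M$-sound, then there are two models with these response laws and with $\rho\le2$ that have the same observed law and different values of $\theta_0$.

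(c) For every $m$ there are two $m$-sound models, with categorical placebo outcomes and $\rho\le9/4$, whose values of $\theta_0$ differ by $1/4$ and whose observed laws agree for $M=2m-1$ and every $J$.
\end{theorem}

Proofs are given in Supplement \S\ref{sec:proofs}. By part (b), any assumption on the response laws that identifies $\theta_0$ under every selection pattern must imply soundness. Part (a) shows that soundness is also sufficient once the number of placebo subjects is doubled. When $\mu=Th$ exactly, it reduces to the familiar use of a replicate as an instrument. Part (c) shows that the doubling cannot be avoided. Its case $m=1$ explains why the design of \citet{ye}, which has no replicates, needs more than a valid placebo test.

\subsection{Estimation and inference}\label{sec:est}

Suppose that we observe $N$ unexposed and $N$ exposed clusters, all independent. Let $\hat P_0$ and $\hat P_1$ denote averages over the two groups.

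Given a countable class $\cF$ of bounded functions of $Z$, consider the finite sums $h=a_0+\sum_ja_jf_j$ with $f_j\in\cF$. Let $\|h\|_{\cF}$ be the infimum of $|a_0|+\sum_j|a_j|$ over such representations, and put $\nu(h)=1+\|h\|_{\cF}$. For $0<\delta\le1$, let $\hat h$ minimize
\[
\hat L(h)+2\delta^2\nu(h)^2,\qquad \hat L(h)=\hat P_0\big[\{Y-h(Z)\}\{Y'-h(Z')\}\big],
\]
to within $\delta^4$. Set $\hat h=0$ if the criterion is unbounded below. The estimator and its confidence radius are
\begin{equation}\label{eq:est}
\hat\theta=\hat P_1\{Y-\hat h(Z)\},\qquad
\hat r=\delta\nu(\hat h)+\Lambda\big\{\hat L(\hat h)+\delta^2\nu(\hat h)^2\big\}_+^{1/2}.
\end{equation}
Only $\hat r$ requires knowledge of $\Lambda$. Without covariates, the estimator of \citet{ye} has the same form with $m=1$ and $h(w)=w+a_0$. Here the transformation $h$ is learned.

Many placebo tests compare the two groups through
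\[
D_{\cF}(H_0,H_1)=\sup_{f\in\cF}|H_1Tf-H_0Tf|.
\]
We call $\cF$ \emph{standard} if its members take values in $[0,1]$ and, for some $\kappa>0$,
\[
E\sup_{f\in\cF}\Big|\sum_{i=1}^k\sigma_if(z_i)\Big|\le\kappa\sqrt k
\quad\text{for all $k$ and all }z_1,\dots,z_k,
\]
where the $\sigma_i$ are independent uniform signs. This covers the difference in means, the Kolmogorov--Smirnov statistic (with $\kappa=2$), and indicators of any countable Vapnik--Chervonenkis class. The largest bias that can hide behind a discrepancy $\delta$ is the \emph{modulus}
\[
\omega(\delta)=\sup\{H_1\mu-H_0\mu:\ D_{\cF}(H_0,H_1)\le\delta\}.
\]
A standard test with $n$ clusters per group resolves discrepancies of order $n^{-1/2}$. It therefore detects every bias larger than $\omega(24\kappa n^{-1/2})$; see Supplement \S\ref{sec:detail}.

\begin{theorem}\label{thm:ipm}
Let Assumptions \ref{as:placebo}--\ref{as:pos} hold, let $M\ge2m$, and let $\cF$ be standard. For $0<\alpha<1$ take
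\[
\delta^2=N^{-1/2}\big\{6(\kappa+2)+\sqrt{\log(4/\alpha)}\big\},
\]
and suppose $\delta\le1$. With probability at least $1-\alpha$, the following all hold.

(a) $|\hat\theta-\theta_0|\le\hat r$, whether or not the response laws are sound.

(b) $|\hat\theta-\theta_0|\le18\Lambda\{\omega(\delta)+\delta\}$. If $J\ge2$, the same bound holds for $\hat r$.

(c) If $\omega(0)=0$, the bound in (b) can be replaced by one that tends to zero as $N\to\infty$ with the model and $\alpha$ fixed. If also $\cF$ is finite, then $|\hat\theta-\theta_0|\le CN^{-1/2}$, where $C$ depends on the model, $\cF$ and $\alpha$.
\end{theorem}

So the accuracy that a passed test certifies with $n$ clusters is attained, however badly the test fails, with order $n^2$ clusters. Neither $\hat\theta$ nor $\hat r$ uses $\omega$. With two primary subjects per cluster, the investigator need not assume soundness at all. The interval $\hat\theta\pm\hat r$ covers in any case, and it is short when the placebo sample does its job.

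\subsection{Arbitrary placebo tests}

We now drop all restrictions on the form of the test.

\begin{definition}[Detection]
An \emph{$(n,m)$ placebo test} is any, possibly randomized, test based on $n$ unexposed and $n$ exposed clusters. It uses $m$ placebo outcomes from each cluster, and may also use the primary outcomes of the unexposed clusters. It \emph{detects bias $\varepsilon$} if, with the response laws held fixed, its rejection probability under a selection pattern $(H_0,H_1)$ is
\begin{itemize}
\item at most $1/3$ whenever $H_1=H_0$, and
\item at least $2/3$ whenever $H_1\le2H_0$ and $|H_1\mu-H_0\mu|\ge\varepsilon$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:any}
Let Assumptions \ref{as:placebo}--\ref{as:pos} hold and let $M\ge2m$. Suppose that some $(n,m)$ placebo test detects bias $\varepsilon\ge n^{-1/2}$.

(a) Suppose that $Z$ has $d$ possible values. Put $\ell=\log\{4(d+2)^2/\alpha\}$, and apply \eqref{eq:est} with $\delta=(36\ell/N)^{1/4}$ and with $\cF$ consisting of the $d$ functions
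\[
\frac{1\{Z=z\}}{\hat s_z},\qquad \hat s_z=\big\{\hat P_0(Z=Z'=z)+\ell/N\big\}^{1/4}.
\]
If $N\ge36d^4\ell\,n^2$, then $|\hat\theta-\theta_0|\le75\Lambda\varepsilon$ with probability at least $1-\alpha$.

(b) For an arbitrary placebo outcome, there is a version of \eqref{eq:est}, constructed from the test alone, with the following property. If $N\ge Cn^5\log(2n)$, where $C$ is a universal constant, then $|\hat\theta-\theta_0|\le145\Lambda\varepsilon$ with probability at least $0.9$.

In both parts, if $J\ge2$ then $\hat r$ obeys the same bound on the same event. The interval $\hat\theta\pm\hat r$ covers $\theta_0$ with at least the stated probability even if the test does not detect bias $\varepsilon$.
\end{theorem}

The estimator in (a) does not depend on the test. It thus competes with every test, including one designed with knowledge of the response laws. Its weights make it sensitive to rare placebo outcomes. In (b), the functions in $\cF$ are obtained by running the test on data sets assembled from unexposed clusters, with one placebo block left as a free argument.

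\subsection{Optimality}

The next result shows that the square is unavoidable, even with additional subjects in each cluster.

\begin{theorem}\label{thm:lower}
Fix $M\ge1$ and $\Lambda>1$. Let $f_1,f_2$ be $[0,1]$-valued functions of one placebo outcome such that $1,f_1,f_2$ are linearly independent. There is $c>0$, depending only on these choices, for which the following hold for all $N$ and $J$. All the models satisfy Assumptions \ref{as:placebo}--\ref{as:pos}.

(a) For every concave nondecreasing $\bar\omega:[0,\infty)\to[0,\infty)$, there are two models in which the class $\{f_1,f_2\}$, and hence any larger class, has modulus at most $\bar\omega$. Every estimator errs by at least $c\min\{1,\bar\omega(N^{-1/4})\}$ with probability at least $1/4$ in one of them.

(b) Let $R\ge1$, $0<\varepsilon\le1/(2R)$ and $N\le cn^2/R^4$. There are two models in which the same $(n,1)$ placebo test detects bias $\varepsilon$. Every estimator errs by at least $cR\varepsilon$ with probability at least $1/4$ in one of them.
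\end{theorem}

Take a standard class containing such $f_1,f_2$, a fixed $M\ge2m$, and a nonzero $\bar\omega$ as in (a). Theorems \ref{thm:ipm} and \ref{thm:lower} then show that the minimax rate over models with $\omega\le\bar\omega$ is exactly $\bar\omega(N^{-1/4})$, and that \eqref{eq:est} attains it for all $\bar\omega$ at once. Part (b) shows that the exponent of $n$ in Theorem \ref{thm:any}(a) is sharp. For arbitrary tests on infinite outcome spaces, we have shown only that the best exponent lies between $2$ and $5$.

\section{Examples}

\emph{Equi-confounding and unequal confounding.} Let $W_j\in[0,1]$. The no-interaction condition that \citet{ye} give in support of equi-confounding reads $\mu(u)=a+E(W_1\mid U=u)$. More generally, suppose $\mu(u)=a+\beta E(W_1\mid U=u)$, with $\beta$ of unknown sign and size. Subtracting the placebo contrast is then biased in general. The difference in means has $\omega(\delta)\le|\beta|\delta$, so two placebo subjects per cluster identify $\theta_0$. Theorem \ref{thm:ipm}(c) gives the rate $N^{-1/2}$ in each fixed model.

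\emph{An unknown change of scale.} Suppose that, given $U$, the outcome $Y_1^{(0)}$ is distributed as $g(W_1)$ for an unknown monotone $g:\mathbb R\to[0,1]$, much as in \citet{athey}. The total variation of $g$ is at most one, so the Kolmogorov--Smirnov class has $\omega(\delta)\le\delta$. Two placebo subjects give an error of order $\Lambda N^{-1/4}$, uniformly over $g$ and over the placebo response law.

\emph{Finitely many types.} Suppose that $U$ has $k\ge2$ values with distinct placebo laws, and let $\mu$ be arbitrary. Choose a bounded $g$ whose conditional means $p(u)$ are distinct. The law of $k-1$ placebo outcomes determines the first $k-1$ moments of $p(U)$, and hence the law of $U$. The response laws are therefore $(k-1)$-sound, and $2k-2$ placebo subjects identify $\theta_0$. Identifying an unknown $k$-component mixture from grouped observations can require $2k-1$ \citep{vandermeulen}.

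These gains have a price. Unlike the method of \citet{ye}, ours needs many clusters with linked subjects and positivity for $U$. It does not address confounding that acts within clusters. The constants in our bounds have not been optimized.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}{\Large\bfseries Supplement}\end{center}

Section \ref{sec:detail} collects the probability inequalities that we use and proves two lemmas. Section \ref{sec:proofs} proves the theorems. Throughout, $\ip{\cdot}{\cdot}$ is the inner product of $L_2(G_0)$, and $e(h)=\|\mu-Th\|$. We write $P_a$ for expectation over a new cluster with $A=a$, holding any data-dependent function fixed.

\section{Additional detail}\label{sec:detail}

\subsection{Probability inequalities}

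Let $\hat P$ be the empirical law of $N$ independent draws from $P$, and consider functions with values in $[0,1]$. The following facts can be found in \citet{blm}.

\begin{itemize}
\item \emph{Symmetrization.} Both $E\sup_g(\hat P-P)g$ and $E\sup_g(P-\hat P)g$ are at most $2N^{-1}E\sup_g\sum_i\sigma_ig(X_i)$.
\item \emph{Contraction.} Applying a function with Lipschitz constant $l$ to every member of a real-valued class multiplies the last expectation by at most $l$.
\item \emph{Bounded differences.} Each of the two suprema exceeds its mean by more than $t$ with probability at most $e^{-2Nt^2}$. For a single function this is Hoeffding's inequality.
\item \emph{Bernstein's inequality.} With $x=\ell/N$, and with probability at least $1-2e^{-\ell}$,
\begin{equation}\label{eq:bern}
|(\hat P-P)g|\le\sqrt{2xPg}+2x/3\le2\sqrt{x(Pg+x)}.
\end{equation}
\end{itemize}

For a standard class and $n$ clusters per group, symmetrization bounds the mean absolute error of the empirical version of $D_{\cF}$ by $4\kappa n^{-1/2}$. Reject when that statistic exceeds $12\kappa n^{-1/2}$. By Markov's inequality this test has level $1/3$, and it has power at least $2/3$ when $D_{\cF}>24\kappa n^{-1/2}$. This verifies the claim preceding Theorem \ref{thm:ipm}.

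\subsection{Two lemmas}

Let $\cG=\cF\cup\{1,y\}$, viewed as a class of functions of $(y,z)$. Let $\cE$ be the event that
\begin{equation}\label{eq:event}
\sup_{g,g'\in\cG}\big|(\hat P_0-P_0)\{g(Y,Z)g'(Y',Z')\}\big|\le\delta^2,
\qquad
\sup_{g\in\cG}\big|(\hat P_1-P_1)g(Y,Z)\big|\le\delta.
\end{equation}
Define $q=\inf_h\{e(h)+2\delta\nu(h)\}$, where $h$ ranges over the span of $\cF\cup\{1\}$. Both lemmas are deterministic, so $\cF$ may depend on the data.

\begin{lemma}\label{lem:oracle}
On $\cE$ we have $|\hat\theta-\theta_0|\le\min\{\hat r,\tfrac52\Lambda q\}$. If $J\ge2$, then also $\hat r\le\tfrac52\Lambda q$.
\end{lemma}

\begin{proof}
Expanding the product in $\hat L$ gives $|\hat L(h)-L(h)|\le\delta^2\nu(h)^2$ for every $h$. In particular, the criterion defining $\hat h$ is bounded below. By \eqref{eq:loss}, for every $h$,
\begin{align*}
e(\hat h)^2+\delta^2\nu(\hat h)^2
&\le\hat L(\hat h)-v+2\delta^2\nu(\hat h)^2\\
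&\le\hat L(h)-v+2\delta^2\nu(h)^2+\delta^4
\le e(h)^2+4\delta^2\nu(h)^2.
\end{align*}
Hence
\begin{equation}\label{eq:oracle}
e(\hat h)^2+\delta^2\nu(\hat h)^2\le q^2.
\end{equation}
Since $\theta_0=P_1Y-G_1\mu$, we have
\begin{equation}\label{eq:decomp}
\hat\theta-\theta_0=(\hat P_1-P_1)\{Y-\hat h(Z)\}+\ip{\rho}{\mu-T\hat h}.
\end{equation}
It follows that $|\hat\theta-\theta_0|\le\delta\nu(\hat h)+\Lambda e(\hat h)\le2\Lambda q$. Because $v\ge0$, we also have $e(\hat h)^2\le\hat L(\hat h)+\delta^2\nu(\hat h)^2$, which gives $|\hat\theta-\theta_0|\le\hat r$.

If $J\ge2$, then $v=0$ and $\hat L(\hat h)+\delta^2\nu(\hat h)^2\le e(\hat h)^2+2\delta^2\nu(\hat h)^2\le2q^2$. Thus $\hat r\le(1+\sqrt2)\Lambda q$.
\end{proof}

The second lemma turns detection into approximation.

\begin{lemma}\label{lem:dual}
Let $B,\eta\ge0$, and suppose $|G_0Tf|\le2$ for all $f\in\cF$. Suppose that every $r$ with $G_0r=0$, $\|r\|=1$ and $\ip r\mu>\eta$ satisfies
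\[
\ip r\mu\le B\sup_{f\in\cF}|\ip r{Tf}|.
\]
Then $q\le\eta+4\delta+6\delta B$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the closure in $L_2(G_0)$ of the convex set
\[
\Big\{a_0+\sum_ja_jTf_j:\ a_0\in\mathbb R,\ \sum_{j\ge1}|a_j|\le B\Big\}.
\]
Let $\mu^*$ be the projection of $\mu$ on $\mathcal C$, and put $\Delta=\|\mu-\mu^*\|$. If $\Delta>0$, let $r=(\mu-\mu^*)/\Delta$. Then $\mu^*$ maximizes $\ip r\cdot$ over $\mathcal C$. Since $\mathcal C$ is invariant under adding constants, $G_0r=0$. Therefore
\[
0<\Delta=\ip r\mu-B\sup_f|\ip r{Tf}|.
\]
The hypothesis forces $\ip r\mu\le\eta$, so $\Delta\le\eta$.

For given $a_1,a_2,\dots$, the best intercept is $a_0=G_0(\mu-\sum_ja_jTf_j)$, and $|a_0|\le1+2B$. Hence $e(h)$ comes arbitrarily close to $\Delta$ among functions with $\nu(h)\le2+3B$.
\end{proof}

\section{Technical proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:id}}

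\emph{Part (a).} Put $\bar G=G_0+G_1$. Suppose that a nonzero $r\in L_2(\bar G)$ is orthogonal to $Th$ for every bounded $h$. Taking $h=1$ shows that the measures $r^+\bar G$ and $r^-\bar G$ have the same positive mass. After normalization, they are two laws of $U$ that induce the same law of $Z$. Soundness gives $\bar G(r\mu)=0$.

It follows that $\mu$ lies in the closure of the range of $T$ in $L_2(\bar G)$. So $\inf L=v$ by \eqref{eq:loss}. Since $E\{h(Z)h(Z')\mid A=1\}=G_1(Th)^2$, a sequence with the stated properties exists.

For any such sequence, $Th_k\to\mu$ in $L_2(G_0)$. By Assumption \ref{as:pos}(a), the convergence also holds in $G_1$-probability. The sequence is bounded in $L_2(G_1)$, so it is uniformly integrable and $G_1Th_k\to G_1\mu$. This proves the formula, all of whose ingredients are determined by the observed law.

\emph{Part (b).} Let $H_0,H_1$ induce the same law of $(W_1,\dots,W_M)$, with $H_0\mu\ne H_1\mu$. Put $G_0=(H_0+H_1)/2$ and $Y_j^{(1)}=0$. The choices $G_1=H_0$ and $G_1=H_1$ give the same observed law and different values of $\theta_0=-G_1\mu$.

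\emph{Part (c).} Let $U$ be a $4\times m$ array of signs, and let $x_l$ be the product of the entries in row $l$. A placebo outcome reports a uniformly chosen position in the array together with its entry. Let $Y_j^{(1)}=0$, and let $Y_j^{(0)}$ be Bernoulli with mean
\[
\mu=\tfrac12+\tfrac14(x_1+x_2)\quad\text{in model I},\qquad
\mu=\tfrac12+\tfrac14(x_3+x_4)\quad\text{in model II}.
\]
With positive probability, and independently of $U$, a group of $m$ subjects reports all of row $l$. The law of $Z$ therefore determines each $Ex_l$, and both models are $m$-sound.

Given $x=(x_1,\dots,x_4)$, let $U$ be uniform on the arrays with these row products. Write $*$ for a pair equal to $(1,-1)$ or $(-1,1)$ with equal probabilities. Give $x$ the following mixture laws:
\[
\begin{array}{c|ccc}
\text{Model I}&(1,1,1,1)&(*,-1,-1)&(*,1,1)\\\hline
G_0&1/3&1/3&1/3\\
G_1&1/2&1/2&0
\end{array}
\]
\[
\begin{array}{c|ccc}
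\text{Model II}&(1,1,1,1)&(-1,-1,*)&(1,1,*)\\\hline
G_0&1/3&1/3&1/3\\
G_1&0&1/4&3/4
\end{array}
\]
Then $\rho\le9/4$, and $G_1\mu$ equals $3/4$ in model I and $1/2$ in model II.

A group of $2m-1$ subjects can report at most one complete row. Given $x$, the distinct entries reported from incomplete rows are independent uniform signs, and a complete row is uniform given its product. So the observed law depends only on the laws of the pairs $(\mu,x_l)$ under $G_0$ and the laws of the single variables $x_l$ under $G_1$.

These agree in the two models. Under $G_0$, with probability $1/3$ we have $\mu=1$ and every $x_l=1$. Otherwise $\mu=1/2$ and every $x_l$ has conditional mean zero. Under $G_1$, the mean of $x$ is $(1/2,1/2,0,0)$. \qed

\subsection{Proof of Theorem \ref{thm:ipm}}

We first bound the probability of $\cE$. The class $\cG$ satisfies the inequality defining a standard class with $\kappa+2$ in place of $\kappa$. Write $gg'=(g+g')^2/4-(g-g')^2/4$. The function $t^2/4$ has Lipschitz constant $1$ on $[0,2]$ and $1/2$ on $[-1,1]$. Contraction therefore gives
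\[
E\sup_{g,g'\in\cG}\sum_{i=1}^N\sigma_ig(Y_i,Z_i)g'(Y_i',Z_i')\le3(\kappa+2)\sqrt N,
\]
where $i$ indexes clusters. Apply symmetrization and bounded differences to the four one-sided suprema in \eqref{eq:event}. With probability at least $1-\alpha$, all four are at most $\delta^2$. We work on this event, which is contained in $\cE$. Part (a) follows from Lemma \ref{lem:oracle}.

For (b), take $r$ with $G_0r=0$, $\|r\|=1$ and $t:=\ip r\mu>\omega(\delta)$. Put $D=\sup_f|\ip r{Tf}|$ and $a=G_0r^-\in(0,1/2]$. For $0\le s\le1$, both
\[
H_0=a^{-1}r^-G_0\qquad\text{and}\qquad H_1=H_0+s\,rG_0
\]
are probability measures. This selection pattern has bias $st$ and discrepancy $sD$. The choice $s=1$ shows that $D>\delta$. The choice $s=\delta/D$ then gives $t\le D\omega(\delta)/\delta$. Lemma \ref{lem:dual}, with $\eta=\omega(\delta)$ and $B=\omega(\delta)/\delta$, yields $q\le7\omega(\delta)+4\delta$. Now apply Lemma \ref{lem:oracle}.

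For (c), let $\omega(0)=0$. The same selection pattern shows that any $r$ orthogonal to $1$ and to every $Tf$ is orthogonal to $\mu$. Hence $\inf_he(h)=0$, and $q\to0$ as $\delta\to0$.

If $\cF$ is finite, some $h^*$ has $e(h^*)=0$. Then \eqref{eq:oracle} bounds both $\nu(\hat h)$ and $e(\hat h)$ by $2\nu(h^*)$. By finite dimensionality, there is $h'$ with $e(h')=0$ and $\|\hat h-h'\|_{\cF}\le C_1e(\hat h)$. Compare the criterion at $\hat h$ and at $h'$, using \eqref{eq:event} and the bilinearity of the product in $\hat L$. This gives
\[
e(\hat h)^2\le3\delta^2\|\hat h-h'\|_{\cF}\{\nu(\hat h)+\nu(h')\}+\delta^4
\le C_2\delta^2e(\hat h)+\delta^4.
\]
So $e(\hat h)\le(C_2+1)\delta^2$. On our event, the first term of \eqref{eq:decomp} is at most $\delta^2\nu(\hat h)$ in absolute value. Both terms are thus of order $\delta^2$, which is of order $N^{-1/2}$. \qed

\subsection{Proof of Theorem \ref{thm:any}(a)}

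Put $x=\ell/N$, $k_z(u)=P(Z=z\mid U=u)$ and $s_z=(\|k_z\|^2+x)^{1/4}$. Note that $P_0(Z=z,Z'=z')=\ip{k_z}{k_{z'}}$. The condition on $N$ says that
\begin{equation}\label{eq:delta}
\delta^2=6\sqrt x\le1/(d^2n).
\end{equation}

\emph{Step 1: the event $\cE$.} Apply \eqref{eq:bern} in the unexposed group to the $(d+2)^2$ products formed from $1$, $y$ and the $d$ indicators. Apply Hoeffding's inequality, with deviation $\sqrt x$, in the exposed group to $y$ and the indicators. With probability at least $1-\alpha$ all these bounds hold, and we work on that event.

For $p=\|k_z\|^2$ and its estimate $\hat p$, the bound $|\hat p-p|\le2\sqrt{x(p+x)}$ implies $\hat p+x\le3(p+x)$ and $\sqrt{p+x}\le\sqrt x+\sqrt{\hat p+2x}$. Hence
\begin{equation}\label{eq:weights}
s_z^2/3\le\hat s_z^2\le\sqrt3\,s_z^2.
\end{equation}
There are three kinds of products in \eqref{eq:event}.
\begin{itemize}
\item For two indicators, Cauchy--Schwarz gives $\ip{k_z}{k_{z'}}+x\le s_z^2s_{z'}^2$. The deviation, divided by $\hat s_z\hat s_{z'}$, is at most $6\sqrt x$.
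\item For one indicator multiplied by $1$ or $y$, the mean is at most $\|k_z\|$, and $\|k_z\|+x\le\sqrt2\,s_z^2$. The deviation, divided by $\hat s_z$, is again at most $6\sqrt x$.
\item With no indicator, the deviation is at most $2\sqrt{2x}$.
\end{itemize}
In the exposed group every normalized deviation is at most $x^{1/4}\le\delta$, because $\hat s_z\ge x^{1/4}$. So $\cE$ holds. This step did not use the test, which proves the coverage claim.

\emph{Step 2: using the test.} Take $r$ with $G_0r=0$, $\|r\|=1$ and $t:=\ip r\mu>2\varepsilon$. For each $z$ choose $u_z$ with $k_z(u_z)\ge\|k_z\|$, and let $H_*$ be the average of the $d$ point masses at the $u_z$. Define
\[
H_0=\tfrac12|r|G_0+\big(1-\tfrac12G_0|r|\big)H_*,\qquad H_1=H_0+(\varepsilon/t)\,rG_0.
\]
These are probability measures with $H_1\le2H_0$ and $H_1\mu-H_0\mu=\varepsilon$. Also $H_0k_z\ge\|k_z\|/(2d)$.

Under the patterns $(H_0,H_0)$ and $(H_0,H_1)$, the rejection probabilities differ by at least $1/3$. The laws of the test's data differ only in the $n$ exposed placebo blocks. Let $\chi^2$ be the chi-squared divergence for one block. Total variation is at most half the square root of the chi-squared divergence, so $(1+\chi^2)^n-1\ge4/9$. Therefore
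\[
\frac1{3n}\le\chi^2=\frac{\varepsilon^2}{t^2}\sum_z\frac{\ip r{k_z}^2}{H_0k_z}
\le\frac{2d\varepsilon^2}{t^2}\sum_z\frac{\ip r{k_z}^2}{\|k_z\|},
\]
where terms with $\|k_z\|=0$ are omitted. For some $z$, then,
\[
\|k_z\|\ge\frac{\ip r{k_z}^2}{\|k_z\|}\ge\frac{t^2}{6d^2n\varepsilon^2}>\frac2{3d^2n}\ge\sqrt x,
\]
the last step by \eqref{eq:delta}. For this $z$, \eqref{eq:weights} gives $\hat s_z^2\le\sqrt6\,\|k_z\|$. It follows that
\[
t\le4d\varepsilon\sqrt n\;|\ip r{k_z/\hat s_z}|.
\]

Finally, $G_0k_z\le\|k_z\|\le s_z\le2\hat s_z$ for every $z$. Lemma \ref{lem:dual} thus applies with $\eta=2\varepsilon$ and $B=4d\varepsilon\sqrt n$. By \eqref{eq:delta} we have $\delta B\le4\varepsilon$ and $\delta\le\varepsilon$, so $q\le30\varepsilon$. Lemma \ref{lem:oracle} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:any}(b)}

\emph{Step 1: the estimator.} Set aside a pool of $60n^5$ unexposed clusters. The test has $n$ slots for unexposed records and $n$ slots for exposed placebo blocks. Leave one exposed slot free, and fill the other $2n-1$ slots from the pool in any way. The rejection probability, as a function of the block $z$ in the free slot, takes values in $[0,1]$. Let $\cF$ be the set of all functions obtained in this way. Then $|\cF|\le n(60n^5)^{2n-1}$.

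Apply \eqref{eq:est} with this class and $\delta=1/n$, using $N'=N-60n^5$ other clusters from each group. Given the pool, Hoeffding's inequality shows that $\cE$ fails with probability at most $4(|\cF|+2)^2\exp(-2N'/n^4)$. This is at most $1/30$ when $C$ is large enough, which proves the coverage claim.

By Lemma \ref{lem:oracle}, it remains to show that $q\le58\varepsilon$ with probability at least $1-2/30$. We do so by constructing a good function $h$ in the span of $\cF\cup\{1\}$. The construction uses the unmeasured confounders of the pool. This is legitimate because only the existence of $h$ matters.

\emph{Step 2: constructing $h$.} Extend the pool to an infinite sequence of independent unexposed clusters. Put $B=3n\varepsilon\ge3$ and $B_1=1+B\le4n\varepsilon$. For $t=1,\dots,n^2$ we choose a function $f_t$ with values in $[0,1]$, and set
\[
D_t=\mu-BTf_t-G_0(\mu-BTf_t),\qquad R_t=D_1+\dots+D_t,\qquad R_0=0.
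\]
Then $|D_t|\le B_1$ and $G_0R_t=0$. At step $t$ write $r=R_{t-1}$.

If $\ip r\mu\le\varepsilon\|r\|+B_1^2$, take $f_t=0$. Otherwise put $a=G_0r^+=G_0|r|/2$, and define
\[
H_0=\frac{|r|}{2a}\,G_0,\qquad H_1=H_0+\frac{\varepsilon\,r}{\ip r\mu}\,G_0.
\]
Since $\ip r\mu>\varepsilon\|r\|\ge2a\varepsilon$, these are probability measures with $H_1\le2H_0$ and bias $\varepsilon$. Since $0\le\mu\le1$, we also have $a\ge\ip r\mu>B_1^2$. Both measures therefore have densities with respect to $G_0$ bounded by $|r|/a\le n^2$.

We can thus draw a cluster under $H_0$ or $H_1$ by rejection sampling. Scan the unused clusters of the pool in order, and accept each with probability $n^{-2}$ times the required density at its value of $U$. The accepted cluster has the required law of $U$ and the original response laws. Each draw uses $n^2$ clusters on average.

Choose $I$ uniformly from $\{1,\dots,n\}$. Fill the unexposed slots of the test with draws under $H_0$. Fill the exposed slots before $I$ with draws under $H_1$, and those after $I$ with draws under $H_0$. Let $f_t$ be the resulting function of slot $I$.

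Averaging over $I$ gives a telescoping sum. Given the past, the mean of $(H_1-H_0)Tf_t$ is $1/n$ times the difference between the rejection probabilities under $(H_0,H_1)$ and $(H_0,H_0)$. It is therefore at least $1/(3n)$. By the definitions of $H_1$ and $B$, this says that
\[
E\{\ip r{BTf_t}\mid\text{past}\}\ge\ip r\mu.
\]

\emph{Step 3: the approximation error.} In both cases of Step 2,
\[
E\{\ip{R_{t-1}}{D_t}\mid\text{past}\}\le\varepsilon\|R_{t-1}\|+B_1^2.
\]
With $y_t=(E\|R_t\|^2)^{1/2}$, it follows that $y_t^2\le(y_{t-1}+\varepsilon)^2+3B_1^2$. By induction, $y_t\le\varepsilon t+B_1\sqrt{3t}$.

Let $h=a_0+Bn^{-2}\sum_tf_t$, with $a_0\in[-B,1]$ chosen so that $G_0(\mu-Th)=0$. Then $\mu-Th=R_{n^2}/n^2$. Consequently
\[
\{E\,e(h)^2\}^{1/2}\le\varepsilon+\sqrt3\,B_1/n\le8\varepsilon,\qquad \nu(h)\le1+2B\le7n\varepsilon.
\]
By Markov's inequality, $e(h)\le44\varepsilon$ except with probability at most $1/30$.

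The construction uses at most $n^2\cdot2n\cdot n^2=2n^5$ clusters on average. Except with probability at most $1/30$, it therefore stays within the actual pool, and then every nonzero $f_t$ belongs to $\cF$. Outside these two exceptional events,
\[
q\le44\varepsilon+2n^{-1}\cdot7n\varepsilon=58\varepsilon. \qquad\qed
\]

\subsection{Proof of Theorem \ref{thm:lower}}

Choose three outcome values on which $1,f_1,f_2$ are linearly independent, and let $Q$ be the uniform law on them. There are signed measures $\pi_1,\pi_2$ on these three points, each of total mass zero, with $\pi_jf_k=1\{j=k\}$. Put $s=\min\{1,\sqrt{\Lambda-1}\}$ and $\tau=c_0N^{-1/4}$, where $c_0\le1$ is a small constant. Let $0\le b\le1/2$.

We define one model for each $\beta\in\{-1,1\}$. The confounder is $U=(\xi_1,\xi_2)\in\{-1,1\}^2$. Let $Y_j^{(1)}=0$, and let $Y_j^{(0)}$ be Bernoulli with mean $\mu=1/2+b\xi_1$. The placebo response law is
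\[
Q+\tau\{(\xi_1+\beta\xi_2)\pi_1+\xi_2\pi_2\}.
\]
For small $c_0$ it gives mass at least $1/6$ to each of the three points. The two signs are independent in both groups. They have means $(0,0)$ under $G_0$ and $(-\beta s,s)$ under $G_1$. Thus $G_0\rho^2=(1+s^2)^2\le\Lambda^2$ and $\theta_0=-1/2+\beta sb$.

\emph{The models are hard to distinguish.} Reveal $\xi_1$ for each unexposed cluster. Its primary outcomes then carry no further information about $\beta$, whatever the value of $J$. The probability of each vector of $M$ placebo outcomes is a polynomial in $\tau$. Its linear term depends on the law of $U$ only through the means of $\xi_1+\beta\xi_2$ and $\xi_2$.

Given $\xi_1$ in the unexposed group, these means are $\xi_1$ and $0$. In the exposed group they are $0$ and $s$. Neither pair depends on $\beta$. The probabilities in the two models therefore differ by $O(\tau^2)$, and each is at least $6^{-M}$. So the chi-squared divergence per cluster is at most $C_3\tau^4$, where $C_3$ depends only on $M,f_1,f_2$.

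For small $c_0$, the total variation distance between the two full samples is then at most $1/2$. The two values of $\theta_0$ differ by $2sb$. Hence every estimator errs by at least $sb$ with probability at least $1/4$ in one of the models.

\emph{Bias is detectable.} In each model, $\mu$ differs by a constant from $(b/\tau)(Tf_1-\beta Tf_2)$, and its range has length $2b$. For all $H_0,H_1$, therefore,
\begin{equation}\label{eq:mod}
|H_1\mu-H_0\mu|\le2b\min\{1,\ D_{\{f_1,f_2\}}(H_0,H_1)/\tau\}.
\end{equation}

For (a), take $2b=\min\{1,\bar\omega(\tau)\}$. Concavity and monotonicity give $\bar\omega(t)\ge\bar\omega(\tau)\min\{1,t/\tau\}$, so the modulus is at most $\bar\omega$ by \eqref{eq:mod}. Also $\bar\omega(\tau)\ge c_0\bar\omega(N^{-1/4})$. This proves (a) for any $c\le sc_0/2$.

For (b), take $b=R\varepsilon$. By \eqref{eq:mod}, a bias of at least $\varepsilon$ produces a discrepancy of at least $\tau/(2R)$. Reject when the sample means of $f_1$ or of $f_2$ differ between the groups by more than $\tau/(4R)$. Each difference has variance at most $1/(2n)$. By Chebyshev's inequality, both error probabilities are at most $16R^2/(n\tau^2)$. This is at most $1/3$ when $N\le c_0^4n^2/(48^2R^4)$.

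The choice $c=\min\{sc_0/2,\ c_0^4/48^2\}$ serves for both parts. \qed

\end{document}
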